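# MINIMAX RATES FOR STOCHASTIC MULTIOBJECTIVE BILEVEL PROGRAMS WITH AN ARBITRARY ORDERING CONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately a stochastic multiobjective bilevel program can be solved from $N$ samples when the follower is weakly efficient with respect to a cone $K\subset R^q$. The constraint sets are fixed and compact, and the follower's set is convex. The sampled objectives of both levels are Lipschitz, and are convex and smooth in the follower's variable. The error counts both the follower's inefficiency and the leader's suboptimality. For every closed, convex, pointed and solid $K$, and a fixed number of leader objectives, we determine the minimax error over all follower dimensions up to a factor $O(\log N)$. It is governed by a deterministic packing entropy of $K$, which we evaluate up to logarithms for several families, including all symmetric cones. For large $N$, the follower's weights cost as many samples as about $q$ leader variables for the Lorentz order and $q^{3/4}$ for the Loewner order. For every cone the cost lies between about $\sqrt q$ and $q$. The method attaining these rates is not computationally efficient.

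**Key words:** *stochastic multiobjective bilevel program, cone efficient solution, minimax rate, metric entropy, symmetric cone*

**Mathematics Subject Classification:** *90C15, 90C29, 62C20*

---

## 1 Introduction

In a semivectorial bilevel program [3], the follower compares vectors of outcomes through an ordering cone. The nonnegative orthant gives the Pareto order, larger cones encode acceptable trade-offs, and the positive semidefinite cone gives the Loewner order on matrix-valued criteria. Luo and Lin [13] proposed a sample average approximation (SAA) with a penalty for stochastic programs of this type under the Pareto order. They left cone efficient solutions for future work. This paper treats the program

$$\min\ \mathbf E[F(x,y,\xi)]\quad\text{s.t.}\quad x\in X,\ y\in S_K(x),\tag{1.1}$$

where $S_K(x)$ is the set of weakly $K$-efficient solutions of

$$\min_y{}_K\ \mathbf E[f(x,y,\xi)]\quad\text{s.t.}\quad y\in Y.\tag{1.2}$$

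Here $X\subset R^n$ with $n\ge1$, $Y\subset R^m$, and $F$ and $f$ take values in $R^p$ and $R^q$. The cone $K\subset R^q$ is closed, convex and pointed, with nonempty interior. The question is how many samples are needed to solve (1.1), and how the answer depends on $K$.

Convergence of SAA has been studied for stochastic multiobjective programs [11, 12], for optimization over their Pareto sets [2], and for bilevel programs [13]. The finite-sample bounds of [20, 21] depend on the capacity of the decision space, which in our setting grows with $m$. This dependence is real for SAA even with one objective [9, 6], although stochastic approximation and regularization avoid it [14, 19]. Sharp oracle complexities for stochastic bilevel programs, such as [16], concern stationary points and a scalar, strongly convex follower. The closest work on the role of the cone is that of Ararat and Tekin [1], who treat finitely many designs and polyhedral cones. We know of no earlier minimax result for convex programs with a general ordering cone, even with one level.

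The reformulation in [13] turns the follower's weights into variables of the leader. This suggests an error of order $\sqrt{(n+q)/N}$. We show that this count is correct for some cones and wrong by a power of $q$ for others. Under the convexity, smoothness and boundedness assumptions (A1)–(A2) below, Theorem 2.3 gives the minimax error for every cone, up to a factor $O(\log N)$ when $p$ is fixed. For $N\ge\max\{n,q^{3/2}\}$, and up to logarithmic factors, the error is $\sqrt{(n+\kappa)/N}$ with the following values of $\kappa$.

| Ordering cone in $R^q$ | $\kappa$ |
|---|---|
| Lorentz cone | $q$ |
| Positive semidefinite $d\times d$ matrices | $d^{3/2}\asymp q^{3/4}$ |
| Irreducible symmetric cone of rank $\nu$ | $q/\sqrt\nu$ |
| Epigraph of the $\ell_s$-norm, $2\le s\le\infty$ | $q^{1/2+1/s}$ |
| Polyhedral cone with polynomially many facets | $\sqrt q$ |
| Any cone | between $\sqrt q$ and $q$ |

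Several ideas in the proofs are borrowed. We use the stability of regularized minimizers [5, 19] and iterative localization [10]. The splitting of a convex loss into an affine part and a nonnegative remainder comes from [6]. The lower bound adapts the random caps of Feldman [9]. Section 5 uses Maurey's sampling method [17]; see [7] for a related use of sampled objectives.

Section 2 defines the minimax error and states the main theorem. Sections 3 and 4 prove its upper and lower bounds. Section 5 evaluates the rate for particular cones, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $B^m$ for its closed unit ball. The relation $a\le_Kb$ means $b-a\in K$, and $K^*$ is the dual cone. A bar denotes expectation in $\xi$, as in $\bar f$. The letters $c$ and $C$, and the constants implicit in $\lesssim$ and $\asymp$, are positive and absolute.

## 2 Minimax Error and the Entropy of a Cone

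Fix $\mathbf e\in\operatorname{int}K$ and put

$$\Lambda:=\{\lambda\in K^*\mid\lambda^T\mathbf e=1\},\qquad\|a\|_K:=\max_{\lambda\in\Lambda}|\lambda^Ta|.$$

We call $\Lambda$ the weight set of $K$. The unit ball of the dual norm is $B_*:=\operatorname{conv}(\Lambda\cup-\Lambda)$. We make two assumptions, in which all constants are scaled to one.

**(A1)** $X\subset B^n$ is nonempty and compact, and $Y\subset B^m$ is nonempty, compact and convex.

**(A2)** For every $\xi$, let $\psi$ be any of the functions $F_i(\cdot,\cdot,\xi)$ or $\lambda^Tf(\cdot,\cdot,\xi)$ with $\lambda\in\Lambda$. Then $\psi$ is convex and differentiable in $y$, $|\psi(0,0)|\le1$, and both $\psi$ and $\nabla_y\psi$ are 1-Lipschitz on $R^{n+m}$.

Convexity of $F$ in $y$ is not assumed in [13]. On the other hand, we need no strong convexity, constraint qualification or convexity in $x$.

The inefficiency of the follower is measured by

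$$G(x,y):=\min_{\lambda\in\Lambda}\max_{z\in Y}\lambda^T\big(\bar f(x,y)-\bar f(x,z)\big).$$

By the minimax theorem, $G(x,y)$ is the largest $t$ such that $\bar f(x,z)+t\mathbf e\le_K\bar f(x,y)$ for some $z\in Y$. Hence $G(x,y)=0$ if and only if $y\in S_K(x)$.

For $b\in R^p$, put $\Theta_b(x,y):=\max_i(\bar F_i(x,y)-b_i)$, and let $\Theta_b^*$ be its minimum over the feasible set of (1.1). As $b$ varies, the minimizers are exactly the weak Pareto optimal solutions of (1.1).

**Definition 2.1.** A *method* receives $X$, $Y$ and the functions $(F,f)(\cdot,\cdot,\xi^i)$ for $N$ independent samples $\xi^i$. It may be randomized, and it returns a point $(x_b,y_b)\in X\times Y$ for every $b\in R^p$. Its error is

$$\sup_b\max\{G(x_b,y_b),\ \Theta_b(x_b,y_b)-\Theta_b^*\}.$$

The *minimax error* $\mathcal E_N(K,n,p)$ is the infimum of those $\varepsilon$ for which some method has error at most $\varepsilon$ with probability at least $3/4$, for every $m$ and every instance satisfying (A1)–(A2).

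Call a map $g:R^m\to R^q$ *admissible* for $\Lambda$ if, for each $\lambda\in\Lambda$, the function $\lambda^Tg$ is convex and 1-Lipschitz and has a 1-Lipschitz gradient.

**Definition 2.2.** For $0<r\le1$, consider the sets

$$\Big\{\operatorname*{argmin}_{y\in Y'}\big(\lambda^Tg(y)+r\|y\|^2\big)\ \Big|\ \lambda\in\Lambda\Big\},\tag{2.1}$$

where $m$ is arbitrary, $Y'\subset B^m$ is nonempty, compact and convex, and $g$ is admissible. The *entropy* $H_K(r)$ is the logarithm of the largest number of points at mutual distances at least $1/4$ in such a set. We put

$$\eta_N(K):=\sup_{0<r\le1}\min\Big\{r,\ \sqrt{rH_K(r)/N}\Big\}.$$

Thus $H_K$ counts well separated efficient points of deterministic, strongly convex problems. It depends only on $(K,\mathbf e)$, and it is finite by Proposition 5.1. The definition of $\eta_N$ gives

$$H_K(r)\le N\varepsilon^2/r\quad\text{whenever}\quad\eta_N(K)<\varepsilon\le r\le1.\tag{2.2}$$

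**Theorem 2.3.** *For every closed, convex, pointed cone $K$, every $\mathbf e\in\operatorname{int}K$ and all $n,p,N\ge1$,*

$$c\min\Big\{1,\ \eta_N(K)+\sqrt{\frac nN}\Big\}\ \le\ \mathcal E_N(K,n,p)\ \le\ C\Big(\eta_N(K)+\sqrt{\frac{n+p}N}\Big)\log(2N).$$

The two bounds agree up to the logarithm whenever $p\lesssim n+N\eta_N(K)^2$, and in particular for fixed $p$.

## 3 Convergence Analysis of a Resampling Method

The method uses half of the sample to produce finite lists of candidate responses at several accuracies. It uses the other half to bound their objective vectors from above in the cone order.

We often use the following consequence of strong convexity.

**(S)** Suppose that the gradients of two convex functions differ everywhere by at most $a$. If $r\|y-y_0\|^2$ is added to both, then their minimizers over a closed convex set differ by at most $a/(2r)$.

Let $W$ be the weight set of some cone. We say that $W$ has *property* $\mathrm C(\Gamma,\varepsilon)$ if, for each $r\in[\varepsilon,1]$, every set (2.1) formed with $W$ in place of $\Lambda$ is covered by at most $\exp(\Gamma/r)$ balls of radius $1/2$ centered in $Y'$.

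**Lemma 3.1.** *Let $W$ have property $\mathrm C(\Gamma,\varepsilon)$, and let $J$ be a linear map with $JW\subset B^m$. For $4\varepsilon\le\rho\le1$, the set $JW$ is covered by $\exp(8\Gamma/\rho)$ balls of radius $\rho$.*

*Proof.* Let $z\in B^m$ and $4\varepsilon\le t\le1$. The expression $-\frac12y^T(Jw-z)$ is affine in $w$, so on $W$ it equals $w^Tg(y)$ for an admissible $g$. Take $Y'=B^m$ and $r=t/4$. If $\|Jw-z\|\le t$, the minimizer in (2.1) is $(Jw-z)/t$. Hence the part of $JW$ within distance $t$ of $z$ is covered by $\exp(4\Gamma/t)$ balls of radius $t/2$. Their centers may be projected onto $B^m$.

Start from $z=0$, $t=1$, and repeat until the radius is at most $\rho$. The exponents sum to at most $8\Gamma/\rho$. □

The next lemma gives a learning rule that has few possible outputs as the weight varies.

**Lemma 3.2.** *Let $W$ have property $\mathrm C(\Gamma,\varepsilon)$, and let $l\ge0$ be an integer with $2^{-l}\ge\varepsilon$. There is a rule that assigns to admissible maps $g^1,\dots,g^{2\cdot4^l}$ a function $a:W\to Y$ with two properties.*

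*(i) The function $a$ takes at most $\exp(4\Gamma2^l)$ values.*

*(ii) If $g^0,g^1,\dots,g^{2\cdot4^l}$ are exchangeable random admissible maps, then*

$$\mathbf E\,w^T\big(g^0(a(w))-g^0(y)\big)\le8\cdot2^{-l}\quad\text{for all fixed }w\in W,\ y\in Y.$$

*Proof.* For $l=0$, return a fixed point of $Y$. Otherwise put $\rho_i=2^{-i}$ and $r_i=2^{i/2-l}$. Take disjoint batches of $r_i^{-2}=2^{2l-i}$ maps for $i=0,\dots,l-1$, and let $\hat g_i$ be the average of batch $i$. Starting from $c_0=0$, define

$$Y_i:=Y\cap(c_i+\rho_iB^m),\qquad z_i:=\operatorname*{argmin}_{z\in Y_i}\Big(w^T\hat g_i(z)+\frac{r_i}{\rho_i}\|z-c_i\|^2\Big).$$

The map $\rho_i^{-1}\hat g_i(c_i+\rho_i\,\cdot)$ is admissible. So, for given $c_i$, the minimizers for all weights are covered by $\exp(\Gamma/r_i)$ balls of radius $\rho_{i+1}$ centered in $Y_i$. Fix such a cover, depending only on $c_i$ and $\hat g_i$. Let $c_{i+1}$ be the center of the first ball containing $z_i$, so that $z_i\in Y_{i+1}$. Return $a(w):=c_l$. Since $\sum_i1/r_i\le4\cdot2^l$, (i) holds.

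By (S), replacing one map of batch $i$ by $g^0$ moves $z_i$ by at most $\rho_ir_i$. Put $z_{-1}=y$. Exchangeability and the optimality of $z_i$ give

$$\begin{aligned}\mathbf E\,w^Tg^0(z_i)&\le\mathbf E\,w^T\hat g_i(z_i)+\rho_ir_i\\&\le\mathbf E\,w^T\hat g_i(z_{i-1})+2\rho_ir_i=\mathbf E\,w^Tg^0(z_{i-1})+2\rho_ir_i.\end{aligned}$$

The equality holds because $z_{i-1}$ depends only on earlier batches. Finally, $2\sum_i\rho_ir_i\le7\cdot2^{-l}$ and $\|c_l-z_{l-1}\|\le2^{-l}$. This proves (ii). □

We now fix the data for the rest of this section. Let $\varphi:=(F,f)$, ordered by $\mathcal K:=R^p_+\times K$ with interior point $\mathbf e':=(1,\dots,1,\mathbf e)$. Its weight set is

$$W=\{(\mu,(1-\|\mu\|_1)\lambda)\mid\mu\in R^p_+,\ \|\mu\|_1\le1,\ \lambda\in\Lambda\}.$$

Put

$$\varepsilon_0:=\eta_N(K)+4\sqrt{(n+p+\log q)/N}.$$

Every method has error at most $4$, so we may assume $\varepsilon_0<1/8$. Choose the integer $L$ with $\varepsilon:=2^{-L}\in(\varepsilon_0,2\varepsilon_0]$, and put $\Gamma:=6N\varepsilon^2$.

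The set $W$ has property $\mathrm C(\Gamma,\varepsilon)$. To see this, fix $\mu$ and a map $(g',g'')$ admissible for $W$. The map $(\mu^Tg')\mathbf e+(1-\|\mu\|_1)g''$ is admissible for $\Lambda$, so the minimizers with this $\mu$ are covered by $\exp H_K(r)$ balls of radius $1/4$ centered in $Y'$. An $r/4$-net of the vectors $\mu$ in the $\ell_1$-norm has at most $(12/r)^p$ points. By (S), rounding $\mu$ to the net moves the minimizer by at most $1/4$. By (2.2), $H_K(r)+p\log(12/r)\le\Gamma/r$, which proves the claim. These covers can be chosen measurably, by greedy selection along a fixed dense sequence of weights.

In the next two lemmas, $P$ denotes expectation in $\xi$, and $\hat P$ denotes the average over $N'$ independent samples, where $N/4\le N'\le N$.

**Lemma 3.3.** *Let $\mathcal T$ be a finite family of random linear maps $T(\xi)$ into Euclidean spaces, with $\|T(\xi)w\|\le10$ on $W$. For $0<\theta\le1$,*

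$$\mathbf E\sup_{T\in\mathcal T,\,w\in W}\Big(\|(\hat P-P)Tw\|-\theta P\|Tw\|^2\Big)_+\lesssim\varepsilon+\frac{\log(2|\mathcal T|)}{\theta N}.$$

*Proof.* We first show that, for a single $T$,

$$\mathbf E\sup_{w\in W}\|(\hat P-P)Tw\|\lesssim\varepsilon.\tag{3.1}$$

Put $Jw:=(T(\xi^i)w)_{i\le N'}/(10\sqrt{N'})$, so that $\|Jw\|\le1$. By symmetrization with independent signs $\omega_i$, the left side of (3.1) is at most

$$CN^{-1/2}\,\mathbf E\sup_{v\in JW}\Big\|\sum_i\omega_iv_i\Big\|.$$

Condition on the sample. For any $M$ vectors $v$ of norm at most $\rho$, the bounded differences inequality shows that the expected maximum of $\|\sum_i\omega_iv_i\|$ is at most $\rho(1+\sqrt{2\log M})$. Chain through the covers of Lemma 3.1 with radii $1,1/2,\dots,4\varepsilon$, and bound the last remainder by the Cauchy–Schwarz inequality. The result is at most

$$CN^{-1/2}\sum_{j\ge0}2^{-j}\sqrt{\Gamma2^j}+C\varepsilon\lesssim\varepsilon,$$

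which proves (3.1).

We next use Talagrand's inequality in the form of [4]. Let $Z$ be the supremum of $\hat P-P$ over a separable class of functions that are bounded by an absolute constant and have variances at most $v$. Then

$$Z\le2\mathbf EZ+C\big(\sqrt{vt/N}+t/N\big)$$

with probability at least $1-\exp(-t)$.

Let $t\ge1$ and $v_0:=At/(\theta^2N)$, where $A$ is a constant. For $j\ge1$, consider the functions $u^TT(\cdot)w$ with $\|u\|\le1$ and $(j-1)v_0\le P\|Tw\|^2<jv_0$. Apply the inequality to this class with $jt$ in place of $t$. With probability at least $1-\exp(-jt)$, all such $w$ satisfy

$$\|(\hat P-P)Tw\|-\theta P\|Tw\|^2\le C\varepsilon+\frac{t}{\theta N}\big(C(\sqrt A+1)j-A(j-1)\big).$$

For a large absolute $A$, the right side is at most $C\varepsilon+At/(\theta N)$. The total failure probability over $j$ and $T$ is at most $2|\mathcal T|\exp(-t)$. Integration in $t$ completes the proof. □

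Define the excess and the midpoint defect by

$$\delta_w(x,u):=w^T\bar\varphi(x,u)-\min_{y\in Y}w^T\bar\varphi(x,y),$$

$$\Delta(x,u,u',\xi):=\varphi(x,u,\xi)+\varphi(x,u',\xi)-2\varphi\big(x,\tfrac{u+u'}2,\xi\big).$$

The excess is 2-Lipschitz in $x$, and also in $w$ for the norm dual to $\|\cdot\|_{\mathcal K}$. For $u,u'\in Y$ and $w\in W$,

$$0\le w^T\Delta\le2,\qquad w^TP\Delta(x,u,u')\le\delta_w(x,u)+\delta_w(x,u').\tag{3.2}$$

Let $A_0,\dots,A_{L+1}$ be finite subsets of $X\times Y$. A *chain* $\gamma$ is a sequence $(x_l,u_l)\in A_l$, with endpoint $(x,u):=(x_{L+1},u_{L+1})$, such that $\|x_l-x\|\le2^{-l}$ for all $l$. Its *margin* is the vector

$$V_\gamma(\xi):=\sum_{l=1}^{L+1}2^{l-L-2}\Delta(x,u_l,u_{l-1},\xi)\in\mathcal K.$$

**Lemma 3.4.** *Let the sets $A_l$ be nonrandom, with $\log|A_l|\lesssim\Gamma2^l$. There is a random variable $R\ge0$ with $\mathbf ER\lesssim L\varepsilon$ such that, for every chain $\gamma$ with endpoint $(x,u)$ and every $w\in W$,*

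$$|w^T(\hat P-P)\varphi(x,u)|\le R+w^TPV_\gamma,\tag{3.3}$$

$$|w^T(\hat P-P)V_\gamma|\le R+\tfrac12w^TPV_\gamma.\tag{3.4}$$

*Proof.* Write $\psi=w^T\varphi(\cdot,\cdot,\xi)$, and record its tangent plane in $y$ by

$$T_{x,u}(\xi)w:=\big(\psi(x,u)-u^T\nabla_y\psi(x,u),\ \nabla_y\psi(x,u)\big).$$

This vector is linear in $w$, has norm at most $5$, and is 3-Lipschitz in $x$. Its inner product with $(1,u)$ is $\psi(x,u)$.

Let $v:=\nabla_y\psi(x,u)-\nabla_y\psi(x,u')$. Since $\psi(x,\cdot)$ is convex with a 1-Lipschitz gradient on $R^m$, [15, Theorem 2.1.5] gives $\|v\|^2\le4w^T\Delta(x,u,u',\xi)$. At the point $u$, the two tangent planes differ by a number between $0$ and $v^T(u-u')$. Hence their intercepts differ by at most $3\|v\|$. For the increments $D_l:=T_{x_l,u_l}-T_{x_{l-1},u_{l-1}}$ of a chain, it follows that

$$\|D_l(\xi)w\|^2\le C_1\big(w^T\Delta(x,u_l,u_{l-1},\xi)+4^{-l}\big)\tag{3.5}$$

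with an absolute constant $C_1\ge1$.

Apply Lemma 3.3 to the maps $T_{x_0,u_0}$ with $\theta=\varepsilon$. For each $l\ge1$, apply it to the at most $|A_l||A_{l-1}|$ maps $D_l$ with $\theta=2^{l-L-2}/(2C_1)$. Each application has an expected remainder of order at most $\varepsilon+\Gamma/(\varepsilon N)\lesssim\varepsilon$. Now sum the identity $T_{x,u}=T_{x_0,u_0}+\sum_lD_l$, and use (3.5) and $\|(1,u)\|\le2$. This gives (3.3).

There are at most $\exp(C\Gamma/\varepsilon)$ chains, and $0\le w^TV_\gamma\le2$. Lemma 3.3 for the maps $w\mapsto w^TV_\gamma$, with $\theta=1/4$, gives (3.4). □

For $0\le l\le L$, choose $2^{-l}$-nets $X_l\subset X$ and $W_l\subset W$, the latter in the dual norm, with

$$|X_l|\le(3\cdot2^l)^n,\qquad|W_l|\le(3\cdot2^l)^{p+q}.$$

Let $\mathcal S$ consist of the first $\lfloor N/2\rfloor$ samples. For a permutation $\pi$ of $\mathcal S$, apply Lemma 3.2 to the maps $\varphi(x,\cdot,\xi)$ given by its first $2\cdot4^l$ terms, and call the output $a_l^\pi(x,w)$. Since $N\varepsilon^2\ge16$, at least $N/4$ terms of $\mathcal S$ remain unused.

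Lemma 3.2 controls one weight at a time. Averaging over permutations makes the control simultaneous.

**Lemma 3.5.** *Let $\mathbf E_\pi$ denote the average over all permutations, and put*

$$Q_l:=\max_{x\in X_l,\,w\in W_l}\mathbf E_\pi\,\delta_w\big(x,a^\pi_l(x,w)\big).$$

*Then $\mathbf EQ_l\lesssim2^{-l}+L\varepsilon$.*

*Proof.* Apply Lemma 3.2 at level $j$ with all maps equal to $\bar\varphi(x,\cdot)$. This gives nonrandom points $a_j^\circ(x,w)$ with excess at most $8\cdot2^{-j}$. For $j\le L$, put

$$A_j:=\{(x,a^\circ_j(x,w))\mid x\in X_j,\ w\in W\}.$$

Fix $\pi$ and condition on its first $2\cdot4^l$ terms. Let $A_{L+1}$ consist of the points $(x,a_l^\pi(x,w))$ and $(x,a^\circ_l(x,w))$ with $x\in X_l$ and $w\in W_l$. By Lemma 3.2(i) and $n\le\Gamma$, these sets satisfy the size condition of Lemma 3.4. Apply that lemma to the average $\hat P^\pi$ over the unused terms of $\mathcal S$.

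Given $(x,u)\in A_{L+1}$ and $w$, choose $x_j\in X_j$ within $2^{-j}$ of $x$, and put $u_j:=a_j^\circ(x_j,w)$ for $j\le L$. Then $\delta_w(x,u_j)\le10\cdot2^{-j}$. By (3.2) and (3.3),

$$|w^T(\hat P^\pi-P)\varphi(x,u)|\le R_\pi+\tfrac12\delta_w(x,u),\qquad\mathbf ER_\pi\lesssim L\varepsilon.$$

Use this at $a=a_l^\pi(x,w)$ and at $a^\circ=a_l^\circ(x,w)$ to obtain

$$\tfrac12\delta_w(x,a)\le w^T\hat P^\pi\big(\varphi(x,a)-\varphi(x,a^\circ)\big)+2R_\pi+12\cdot2^{-l}.$$

Now fix $\mathcal S$ and average over $\pi$. The shuffled sample is exchangeable, and $a^\circ$ does not depend on $\pi$. By Lemma 3.2(ii), the first term on the right has average at most $8\cdot2^{-l}$. Therefore

$$Q_l\le40\cdot2^{-l}+4\,\mathbf E_\pi R_\pi.$$

Taking the expectation over $\mathcal S$ proves the lemma. □

The method has three steps. It uses a tolerance $\tau:=C_2L\varepsilon$, where $C_2$ is a sufficiently large absolute constant.

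**Step 1.** For each $l\le L$, draw $k_l:=(l+2)(n+p+q)+l+4$ independent uniform permutations of $\mathcal S$. Let $A_l$ consist of the points $(x,a_l^\pi(x,w))$, where $x\in X_l$, $w\in W_l$ and $\pi$ is one of these permutations. Put $A_{L+1}:=A_L$.

**Step 2.** Let $\hat P$ be the average over the samples outside $\mathcal S$. For each chain $\gamma$ with endpoint $(x,u_\gamma)$, compute

$$U_\gamma:=\hat P\big(\varphi(x,u_\gamma)+2V_\gamma\big).$$

For $x\in X_L$, let $\mathcal C(x)$ be the set of chains whose endpoint has first component $x$. For a probability vector $\alpha$ on $\mathcal C(x)$, put $y(\alpha):=\sum_\gamma\alpha_\gamma u_\gamma$ and $U(\alpha):=\sum_\gamma\alpha_\gamma U_\gamma$. Write $U=(U^F,U^f)$.

**Step 3.** Given $b$, minimize $\max_i(U_i^F(\alpha)-b_i)$ over $x\in X_L$ and $\alpha$, subject to

$$\min_{\lambda\in\Lambda}\max_{\gamma\in\mathcal C(x)}\lambda^T\big(U^f(\alpha)-U^f_\gamma\big)\le4\tau.\tag{3.6}$$

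Return $(x,y(\alpha))$.

**Theorem 3.6.** *Under* (A1)–(A2)*, the error of this method is at most $6\tau$ with probability at least $3/4$.*

*Proof.* Fix $\mathcal S$, $l$ and $(x,w)\in X_l\times W_l$. By Markov's inequality, a random permutation gives excess at most $2Q_l$ with probability at least $1/2$. Also $\sum_l|X_l||W_l|2^{-k_l}\le1/8$. By the Lipschitz properties of the excess, the following therefore holds with probability at least $7/8$. For every $x\in X_L$ and $w\in W$, some chain $\gamma\in\mathcal C(x)$ has $u_{L+1}=u_L$ and

$$\delta_w(x,u_l)\le2Q_l+4\cdot2^{-l},\qquad l=0,\dots,L.$$

By (3.2), this chain satisfies

$$\delta_w(x,u_\gamma)+4w^TPV_\gamma\le R':=C\sum_{l=0}^L2^{l-L}(Q_l+2^{-l}).\tag{3.7}$$

Lemma 3.5 gives $\mathbf ER'\lesssim L\varepsilon$.

Since $\Gamma\ge n+p+\log q$, we have $\log k_l\lesssim\Gamma+l$ and hence $\log|A_l|\lesssim\Gamma2^l$. So Lemma 3.4 applies conditionally on Step 1. By (3.3) and (3.4), every chain and every $w$ satisfy

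$$-3R\le w^T\big(U_\gamma-\bar\varphi(x,u_\gamma)\big)\le3R+4w^TPV_\gamma.\tag{3.8}$$

For large $C_2$, Markov's inequality gives $3R+R'\le\tau$ with probability at least $7/8$. Assume from now on that both events occur.

By convexity and the left side of (3.8),

$$\bar\varphi(x,y(\alpha))\le_{\mathcal K}U(\alpha)+\tau\mathbf e'.\tag{3.9}$$

By (3.7) and (3.8),

$$\Big|\min_{\gamma\in\mathcal C(x)}w^TU_\gamma-\min_{y\in Y}w^T\bar\varphi(x,y)\Big|\le\tau\quad\text{for all }x\in X_L,\ w\in W.\tag{3.10}$$

Taking $w=(0,\lambda)$, we see that (3.6) implies $G(x,y(\alpha))\le6\tau$.

Let $(x^*,y^*)$ be any feasible point of (1.1), and choose $x\in X_L$ within $\varepsilon$ of $x^*$. Then $G(x,y^*)\le2\varepsilon$. The minimax theorem and (3.10) give

$$\min_\alpha\max_{w\in W}w^T\big(U(\alpha)-\bar\varphi(x,y^*)\big)\le\tau.$$

So some $\alpha$ has $U(\alpha)\le_{\mathcal K}\bar\varphi(x,y^*)+\tau\mathbf e'$. For this $\alpha$, the left side of (3.6) is at most $2\varepsilon+2\tau\le4\tau$. Its objective value in Step 3 is at most $\Theta_b(x^*,y^*)+\varepsilon+\tau$. By (3.9), the returned point satisfies $\Theta_b(x_b,y_b)\le\Theta_b^*+3\tau$ for every $b$. □

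Since $L\lesssim\log(2N)$, we have proved $\mathcal E_N\lesssim\varepsilon_0\log(2N)$. It remains to remove the term $\log q$ from $\varepsilon_0$. By the Dvoretzky–Milman theorem [18], every $q$-dimensional normed space has a subspace of dimension at least $c\log q$ within Banach–Mazur distance $2$ of Euclidean space. Proposition 5.1(i) below, whose proof uses only Lemma 3.1, then gives

$$\eta_N(K)\gtrsim\min\{1,\sqrt{\log q/N}\}$$

for all $q$ above an absolute constant. For smaller $q$, the term is absorbed by $n+p$. This proves the upper bound of Theorem 2.3.

## 4 Lower Bounds for Arbitrary Methods

We use a standard testing inequality, in which $\mathrm{KL}$ denotes relative entropy.

**Lemma 4.1.** *Let $M\ge2$, and let $P_0,\dots,P_M$ be distributions with $\mathrm{KL}(P_j\|P_0)\le\beta$. Suppose that a test based on $N$ samples returns $j$ with probability at least $3/4$ under $P_j$, for each $j\ge1$. Then $N\beta\ge\frac1{10}\log M$.*

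*Proof.* Under $P_0$, some $j\ge1$ is returned with probability at most $1/M$. By data processing, $N\beta$ is at least the relative entropy of Bernoulli$(3/4)$ with respect to Bernoulli$(1/M)$. This exceeds $0.13$ for $M=2,3$. For $M\ge4$ it is at least $\frac34\log M-\log2\ge\frac14\log M$. □

The next theorem turns any deterministic problem with many separated efficient points into a hard stochastic bilevel program.

**Theorem 4.2.** *We have $\mathcal E_N(K,n,p)\gtrsim\eta_N(K)$. This holds already for instances in which $X$ is a point and $F$ is deterministic and linear.*

*Proof.* Fix $r$ with $H_K(r)>0$. Choose $Y'$ and $g$ as in Definition 2.2, with $g(0)=0$. Choose weights $\lambda_1,\dots,\lambda_M$ whose minimizers $v_1,\dots,v_M$ in (2.1) are $1/4$-separated, where $\log M=H_K(r)$.

Put $\rho:=2^{-10}$. The follower's variable will be $(y,z)\in Y'\times[-\rho,\rho]$. Let $Q(y):=\|y\|^2$ for $\|y\|\le2$, and $Q(y):=4\|y\|-4$ otherwise. For $\omega\in\{-1,1\}^M$, define

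$$\chi_\omega(y,z):=\max\Big\{Q(y),\ \max_j\big(2v_j^Ty-\|v_j\|^2+4\rho+\omega_jz\big)\Big\}.$$

This function is convex and 4-Lipschitz. Let $\psi_\omega$ be its Moreau envelope with parameter $\rho/4$. Then $\psi_\omega$ is convex and 4-Lipschitz, and its gradient is $(4/\rho)$-Lipschitz. Its value and gradient at a point depend only on $\chi_\omega$ within distance $\rho$ of that point.

For $\|y\|\le2$, the $j$-th affine piece exceeds $Q$ by $4\rho+\omega_jz-\|y-v_j\|^2$. Since $6\rho<(1/8-\rho)^2$ and $2\rho>\rho^2$, the following hold for $y\in Y'$ and $|z|\le\rho$.

(a) If $\|y-v_j\|\ge1/8$, then $\psi_\omega(y,z)$ does not depend on $\omega_j$.

(b) $\nabla\psi_\omega(v_j,z)=(2v_j,\omega_j)$.

Let $\xi$ take values in $\{0\}\cup\{-1,1\}^M$, and put $\psi_0:=0$. For $0<t\le r$, define

$$F_i(y,z):=-z\quad(i=1,\dots,p),\qquad f(y,z,\xi):=g(y)+\big(tz+\psi_\xi(y,z)\big)\mathbf e.$$

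After the variables and objectives are rescaled by absolute constants, (A1)–(A2) hold. Rescaling changes the error by an absolute factor, so we work with the instance as written.

Under $P_0$, let $\xi=0$ with probability $1-r$, and otherwise let $\xi$ have independent uniform signs. Define $P_j$ in the same way, except that the $j$-th sign has mean $-t/r$. Then

$$\mathrm{KL}(P_j\|P_0)\le r(t/r)^2=t^2/r.$$

Suppose that the distribution is $P_j$. By (b), the gradient of $\lambda_j^T\bar f$ at $(v_j,\rho)$ is

$$\big(\nabla(\lambda_j^Tg)(v_j)+2rv_j,\ 0\big).$$

By the optimality condition defining $v_j$, the point $(v_j,\rho)$ minimizes the convex function $\lambda_j^T\bar f$. It is therefore feasible, and $\Theta_0^*=-\rho$.

Now let $\|y-v_j\|\ge1/8$. By (a), $\mathbf E\psi_\xi(y,z)$ is the same under $P_j$ as under $P_0$. Under $P_0$ it is convex and even in $z$, because $\psi_{-\omega}(y,-z)=\psi_\omega(y,z)$. Hence it is smallest at $z=0$. For $z\ge0$ this gives

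$$\bar f(y,0)+tz\,\mathbf e\le_K\bar f(y,z),$$

so the inefficiency of $(y,z)$ is at least $tz$.

If the error is less than $t\rho/2$, the output for $b=0$ has $z>\rho/2$. It must then satisfy $\|y-v_j\|<1/8$, which identifies $j$. For

$$t:=\min\Big\{r,\ \sqrt{rH_K(r)/(20N)}\Big\},$$

Lemma 4.1 shows that this cannot happen with probability at least $3/4$ for every $j$. Thus $\mathcal E_N\gtrsim t$. Taking the supremum over $r$ finishes the proof. □

**Proposition 4.3.** *We have $\mathcal E_N(K,n,p)\gtrsim\min\{1,\sqrt{n/N}\}$.*

*Proof.* Take $X=B^n$ and $f=0$. Choose $M\ge2^n$ points $x_j\in X$ at mutual distances at least $1/2$. For $\omega\in\{-1,1\}^M$, put

$$F_i(x,\omega):=\sum_j\omega_j\big(\tfrac14-\|x-x_j\|\big)_+.$$

Under $P_0$ the signs are independent and uniform. Under $P_j$ the $j$-th sign instead has mean $-t$, where $0<t\le1$. Then $\mathrm{KL}(P_j\|P_0)\le t^2$, and an error below $t/4$ identifies $j$. Lemma 4.1 gives the claim. □

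Theorem 4.2 and Proposition 4.3 complete the proof of Theorem 2.3.

## 5 Rates for Particular Ordering Cones

We bound $\eta_N(K)$ from below through Euclidean subspaces of $\|\cdot\|_K$, and from above through polytopes containing $\Lambda$.

**Proposition 5.1.** *(i) Suppose that $(R^q,\|\cdot\|_K)$ has a subspace of dimension $k\ge2$ within Banach–Mazur distance $D$ of Euclidean space. Then*

$$\eta_N(K)\gtrsim\min\Big\{\frac1D,\ \sqrt{\frac k{DN}}\Big\}.$$

*(ii) Suppose that $\Lambda\subset\Lambda'+\operatorname{conv}Z$, where $\Lambda'\subset B_*$ lies in a subspace of dimension $k$, and $Z\subset DB_*$ is finite, with $D\ge1$. Then*

$$H_K(r)\le k\log(C/r)+CD^2r^{-2}\log|Z|.$$

*In particular, $H_K(r)\le q\log(C/r)$ for every cone.*

*Proof.* (i) Fix $\lambda_0\in\Lambda$ and intersect the subspace with $\lambda_0^\perp$. This gives a linear map $u:R^{k-1}\to R^q$ with $\lambda_0^Tu=0$ and

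$$\|a\|/D\le\|ua\|_K\le\|a\|.$$

For $J:=u^T$ we have $J\Lambda\subset B^{k-1}$. The width of $J\Lambda$ in every direction is at least $1/D$, so $J\Lambda-J\Lambda\supset D^{-1}B^{k-1}$. By comparing volumes, we need at least $2^{(k-1)/2}$ balls of radius $1/(4D)$ to cover $J\Lambda$.

Let $\eta_N(K)<\varepsilon\le1/(16D)$; if no such $\varepsilon$ exists, the claim holds. By (2.2), $\Lambda$ has property $\mathrm C(N\varepsilon^2,\varepsilon)$. Lemma 3.1 then gives $k\lesssim DN\varepsilon^2$. Let $\varepsilon$ decrease to $\eta_N(K)$.

(ii) Fix $g$ and $Y'$, and take a $cr$-net of $\Lambda'$ in the dual norm, with at most $(C/r)^k$ points. Write $\lambda=\lambda'+\mathbf E\zeta$, where $\lambda'\in\Lambda'$ and $\zeta$ is a random element of $Z$. Let $\lambda''$ be a net point nearest to $\lambda'$.

From a fixed point of $Y'$, run $T$ projected gradient steps with directions

$$\nabla\big((\lambda''+\zeta_i)^Tg\big)(y_i)+2ry_i,$$

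where the $\zeta_i$ are independent copies of $\zeta$. These directions have norm at most $D+3$. Their conditional means are within $cr$ of the gradient of $\lambda^Tg+r\|\cdot\|^2$. With step size $1/(D\sqrt T)$, the standard estimate [14] bounds the expected suboptimality of the average iterate by $CD/\sqrt T+2cr$.

For small $c$ and suitable $T\asymp D^2/r^2$, this is less than $r/64$. By strong convexity, some realization of the average iterate is at distance less than $1/8$ from the minimizer in (2.1). Over all $\lambda$ there are at most $(C/r)^k|Z|^T$ realizations. Each is that close to at most one point of a $1/4$-separated set, which proves the bound. For the last claim, take $\Lambda'=\Lambda$ and $Z=\{0\}$. □

A symmetric cone is a product of irreducible ones. Each irreducible factor either has rank at most three, or is a cone of positive semidefinite Hermitian matrices over the reals, the complex numbers or the quaternions [8]. If the factors have dimensions $q_i$ and ranks $\nu_i$, put

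$$\sigma(K):=\max_{I\ne\emptyset}\frac{q_I}{\sqrt{\nu_I}},\qquad q_I:=\sum_{i\in I}q_i,\quad\nu_I:=\sum_{i\in I}\nu_i.$$

**Theorem 5.2.** *Let $q\ge2$ and $N\ge q^{3/2}$, and put $\kappa:=N\eta_N(K)^2$.*

*(a) For every cone, $\sqrt q\lesssim\kappa\lesssim q$.*

*(b) For every symmetric cone, $\sigma(K)\lesssim\kappa\lesssim\sigma(K)\log q$.*

*(c) Let $K=\{(t,a)\mid t\ge\|a\|_s\}$ with $2\le s\le\infty$, and let $\mathbf e=(1,0)$. Then $q^{1/2+1/s}\lesssim\kappa\lesssim q^{1/2+1/s}\log q$.*

*(d) For a polyhedral cone with $M$ facets, $\sqrt q\lesssim\kappa\lesssim\sqrt q\log M$.*

*Proof.* By John's theorem [18], every $k$-dimensional normed space is within distance $\sqrt k$ of Euclidean space. So in Proposition 5.1(i) we may assume $D\le\sqrt k$, and then $N\ge kD$. Therefore

$$k/D\ \lesssim\ \kappa\ \le\ \sup_{0<r\le1}rH_K(r).\tag{5.1}$$

(a) Take $k=q$ and $D=\sqrt q$ in (5.1), and use $H_K(r)\le q\log(C/r)$.

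(b) The automorphisms of $K$ act transitively on its interior, so we may take $\mathbf e$ to be the Jordan identity. Then $\|a\|_K$ is the largest absolute eigenvalue of $a$. On the factors indexed by $I$, it is within a factor $\sqrt{\nu_I}$ of the Euclidean norm $(\operatorname{tr}a^2)^{1/2}$. The lower bound follows from (5.1).

For each factor there is a finite symmetric set $Z_i\subset2B_*$, with $\log|Z_i|\lesssim q_i/\nu_i$, whose convex hull contains the dual unit ball of that factor. For rank at most three, take twice a symmetric $1/2$-net of that ball. For Hermitian matrices, take the elements $\pm2vv^*$, where $v$ runs over a $1/4$-net of the unit sphere. This works because $\|a\|_K\le2\max_v|v^*av|$, and because the sphere has real dimension less than $4\nu_i\lesssim q_i/\nu_i$.

Write $\sigma=\sigma(K)$. Given $r$, let $I:=\{i\mid q_i/\nu_i>\sigma r\}$. Then

$$q_I\le\sigma\sqrt{\nu_I}\le\sqrt{\sigma q_I/r},$$

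so $q_I\le\sigma/r$. Let $\Lambda'$ be the projection of $\Lambda$ onto the factors in $I$. Let $Z$ be the union of the remaining sets $Z_i$, or $\{0\}$ if there are none. If there are any, then $\sigma r\ge1$. So in both cases $\log|Z|\lesssim\sigma r\log q$. Proposition 5.1(ii) gives

$$rH_K(r)\lesssim\min\{\sigma,rq\}\log(C/r)+\sigma\log q\lesssim\sigma\log q,$$

where the last step treats $r\ge1/q$ and $r<1/q$ separately.

(c), (d) Suppose that $\Lambda\subset\operatorname{conv}Z$, with $Z\subset DB_*$ and $1\le D\le\sqrt q$. Use the dimension bound for $r\le D/\sqrt q$, and Proposition 5.1(ii) with $k=0$ for larger $r$. This gives

$$\kappa\lesssim D\sqrt q\log(q|Z|).$$

In (d), let $Z$ be the $M\ge q$ vertices of $\Lambda$, with $D=1$. The lower bound is (a).

In (c), we have $\|(t,a)\|_K=|t|+\|a\|_s$. Let $Z$ consist of the points $(1,\pm q^{1/s}v)$, where $v$ runs over the coordinate vectors, and take $D=q^{1/s}$. For the lower bound, this norm is within distance $Cq^{1/2-1/s}$ of Euclidean space, and (5.1) applies. □

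**Remark 5.3.** For smaller samples the exponent of $N$ can change. For the Loewner order on real symmetric $d\times d$ matrices with $d\ge4$,

$$\eta_N(K)\asymp(d/N)^{1/3}\qquad\text{for }d\le N\le d^{5/2}.$$

Indeed, the net in the proof of (b) gives $H_K(r)\lesssim d/r^2$, which yields the upper bound. For the lower bound, take the symmetric matrices supported on an off-diagonal $j\times(d-j)$ block and its transpose, where $j\le d/2$. They form a subspace of dimension at least $jd/2$ within distance $\sqrt j$ of Euclidean space. Apply Proposition 5.1(i) with $j\asymp(N/d)^{2/3}$.

## 6 Conclusions

Under (A1)–(A2), and for a fixed number of leader objectives, the minimax error of (1.1)–(1.2) is determined up to a factor $O(\log N)$ by the number of leader variables and the entropy $H_K$. This holds for every ordering cone, and the upper bound does not depend on the number of follower variables. Cones of the same dimension can require sample sizes that differ by a factor of nearly $\sqrt q$.

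Several questions remain open. We do not know whether the logarithm is needed, and we do not claim that the dependence on $p$ is sharp. In every family evaluated in Section 5, the Euclidean subspace bound of Proposition 5.1(i) is sharp up to the stated logarithms, but we have not proved this for all cones. Finally, the method of Section 3 enumerates exponentially large lists, so it settles the number of samples and leaves the computational cost open.
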